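\pdfoutput=1
\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{microtype}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\op}{\mathrm{op}}

\title{Any $d+1$ Complementary Measurements of Small Rank and Load\\ Refine to a Complete Set of MUBs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an exact completion theorem for mutually unbiased bases that allows a superlinear number of missing projectors. Consider $d+1$ pairwise complementary projective measurements on $\C^d$ whose outcomes have rank at most $n$. Define their load $h$ to be the operator norm of the sum of all outcomes of rank at least two. If $nh\le c\,d^{1/4}$, where $c>0$ is an absolute constant, then the measurements refine in exactly one way to a complete set of mutually unbiased bases. This recovers up to order $d^{5/4}$ independent projectors, compared with $d-1$ in Weiner's theorem on one missing basis. With no smallness assumption, we also show that any further measurement complementary to these $d+1$ has at most $1+O(n^2h^4)$ outcomes, independently of $d$. A finer form of this estimate shows that the MUB upper bound $m\le d+1$ holds for mutually unbiased orthonormal sets with at least $d-\frac12d^{1/6}$ vectors each. For large $d$, the projector Gram relations cannot prove this. At $h=2$ and $n=\sqrt d$, both the refinement property and the bound $d+1$ fail whenever $\sqrt d$ is a prime power.
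\end{abstract}

\section{Introduction}

Orthonormal bases $B_1,\ldots,B_m$ of $\C^d$ are \emph{mutually unbiased} if
\[
|\ip{v}{w}|^2=\frac1d
\]
whenever $v$ and $w$ come from different bases. At most $d+1$ such bases exist, and a family of $d+1$ is called \emph{complete}. Complete sets are known only in prime-power dimensions \cite{WF1989}. A recent computer-assisted proof shows that the maximum in dimension six is three \cite{OpenAI2026}.

Sarkar \cite{Sarkar2026} compared two formulations of the bound $m\le d+1$. Degree-four Sum-of-Squares cannot prove it in vector coordinates, but it does prove it from the Gram relations among the centered projectors. The projector certificate is a dimension count: each basis occupies $d-1$ of the $d^2-1$ dimensions of traceless matrices. We ask what can be said about a system that leaves some of these dimensions unoccupied. Must it come from a complete set? Can the unoccupied space hold an extra measurement?

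The natural setting is a family of pairwise complementary projective measurements, where outcomes may have rank larger than one. This covers bases with some vectors deleted and bases with some outcomes merged. Take $d+1$ such measurements. Let $n$ be the largest rank of an outcome, and let $h$ be the operator norm of the sum of all outcomes of rank at least two. For instance, $h\le s$ if all but $s$ of the measurements are bases.

Our main result, Theorem~\ref{thm:main}, says that if
\[
nh\le c\,d^{1/4}
\]
for an absolute constant $c>0$, then the measurements are obtained by merging outcomes in a unique complete set of MUBs. No symmetry or arithmetic structure is assumed, and $d$ need not be a prime power. The unoccupied space may have dimension of order $d^{5/4}$.

Our second result, Theorem~\ref{thm:further}, has no smallness hypothesis. It bounds the number of outcomes of any further measurement complementary to the given $d+1$. As a consequence, at most $d+1$ orthonormal sets can be mutually unbiased if each lacks at most $n\le\frac12d^{1/6}$ vectors. The dimension count gives only about $d+n$. An example with $h=2$ and $n=\sqrt d$ shows that the quadratic dependence on $n$ in Theorem~\ref{thm:further} is optimal, and that Theorem~\ref{thm:main} cannot extend to rank $\sqrt d$.

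Both proofs use the two coordinate systems together. The unoccupied space is described by an operator $R$ on matrices. The projector relations say that $R$ is an orthogonal projection plus an explicit positive term. The representation $P=vv^*$ says that $R$ is unchanged when two of its four indices are exchanged. These facts force each outcome of small rank to contain an orthonormal basis that is approximately correct. We then prove that the total error is at most half of itself.

The closest earlier result is Weiner's theorem that $d$ MUBs in $\C^d$ extend to a complete set \cite{Weiner2013}. Cariello reproved it using invariance under realignment \cite{Cariello2016}, which is the index symmetry used here. Weiner also excluded certain orthogonal systems of subalgebras by computing overlaps with commutants \cite{Weiner2010}, and our trace estimate \eqref{eq:blocktrace} is of that kind. Incomplete unbiased bases were studied by Brierley and Weigert under the name \emph{constellations} \cite{BW2008}. Higher-rank complementarity appears in the work of Zauner \cite{Zauner2011} and Petz \cite{Petz2007}. For recent work on completion, see \cite{Sun2026} for bases and \cite{Gerzon2026} for equiangular lines. The combinatorial model is Bruck's theorem that a net of order $d$ lacking at most about $d^{1/4}$ parallel classes extends to an affine plane \cite{Bruck1963}, a range later enlarged by Metsch \cite{Metsch1991}. We know of no earlier theorem that produces a complete set of complex MUBs from an unoccupied space of dimension superlinear in $d$ without assuming algebraic structure.

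\section{Complementary measurements}

Fix $d\ge2$. We write $\ip{x}{y}=x^*y$ for vectors and $\ip{X}{Y}=\Tr(X^*Y)$ for matrices. Linear maps on $M_d(\C)$ also carry their Hilbert--Schmidt inner product. An unmarked norm is the norm of the relevant inner product, and $\|\cdot\|_\op$ is the operator norm. For matrices $A,B$, the map $X\mapsto A\ip{B}{X}$ is denoted by $\kb AB$.

A \emph{measurement} $\cP$ is a set of nonzero orthogonal projections with sum $I$. Its elements are its \emph{outcomes}. We call $\cP$ a \emph{basis} if all outcomes have rank one, so bases are taken up to order and phases. A basis \emph{refines} $\cP$ if each outcome of $\cP$ is a sum of outcomes of the basis. Two measurements $\cP,\cP'$ are \emph{complementary} if
\[
\Tr(pp')=\frac{\Tr p\,\Tr p'}{d}
\qquad\text{for all }p\in\cP,\ p'\in\cP'.
\]
For two bases, this is unbiasedness.

The orthogonal projections onto the span of $\cP$ and onto the scalar matrices are
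\[
E_\cP=\sum_{p\in\cP}\frac{\kb pp}{\Tr p},
\qquad
J=\frac{\kb II}{d}.
\]
Complementarity gives $E_\cP E_{\cP'}=J$. Hence, for pairwise complementary measurements $\cP_k$, the maps $E_{\cP_k}-J$ project onto mutually orthogonal spaces of traceless matrices. Counting dimensions gives
\begin{equation}\label{eq:count}
\sum_k\bigl(|\cP_k|-1\bigr)\le d^2-1.
\end{equation}

\begin{remark}[The Gram relations give nothing more]\label{rem:gram}
For bases, \eqref{eq:count} is the inequality certified at degree four in \cite{Sarkar2026}. Whenever \eqref{eq:count} holds, the Gram relations among the centered outcomes have a genuine solution in $\R^{d^2-1}$: place the measurements in orthogonal subspaces. So these relations alone cannot improve \eqref{eq:count} at any degree.
\end{remark}

Through Section~\ref{sec:exact}, fix $d+1$ pairwise complementary measurements $\cP_0,\ldots,\cP_d$. Their outcomes of rank at least two are called \emph{blocks}. We list the blocks of all the measurements as $q_\alpha$, with ranks $n_\alpha$ and ranges $V_\alpha$. Put
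\[
n=\max_\alpha n_\alpha,
\qquad
H=\sum_\alpha q_\alpha,
\qquad
h=\|H\|_\op,
\qquad
\delta=\frac1d\sum_\alpha n_\alpha,
\qquad
\sigma=\frac1d\sum_\alpha n_\alpha^2,
\]
with $n=1$ if there are no blocks. We call $h$ the \emph{load}. Note that $\delta\le h$ and $\sigma\le n\delta$. Distinct blocks are either orthogonal or lie in complementary measurements, so
\begin{equation}\label{eq:cross}
\|q_\alpha q_\beta\|_\op^2\le\Tr(q_\alpha q_\beta)\le\frac{n_\alpha n_\beta}{d}
\qquad(\alpha\ne\beta).
\end{equation}
Finally, $\Gamma_\alpha(X)=q_\alpha Xq_\alpha$ is the orthogonal projection onto the matrices supported on $V_\alpha$.

\section{The slack operator}

The \emph{realignment} of a linear map $\Phi$ on $M_d(\C)$ is the map $\widehat\Phi$ defined by
\begin{equation}\label{eq:flip}
\ip{xy^*}{\widehat\Phi(zw^*)}=\ip{xz^*}{\Phi(yw^*)}
\qquad(x,y,z,w\in\C^d).
\end{equation}
Realignment exchanges two indices of $\Phi$, so it is a linear isometric involution. It sends $\kb AB$ to the map $X\mapsto AXB^*$. In particular, it exchanges $\kb II$ and $\Id$, and it fixes $\kb pp$ when $p=vv^*$ has rank one. If $\Phi\succeq0$, then $\Phi$ is a sum of terms $\kb AA$, and so $\widehat\Phi$ sends positive semidefinite matrices to positive semidefinite matrices.

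Let $W$ be the space of matrices orthogonal to every outcome of every $\cP_k$. Let $\Pi$ be the orthogonal projection onto $W$, and let $N=\Id-\Pi$. Define
\[
S=\sum_\alpha\frac{\kb{q_\alpha}{q_\alpha}}{n_\alpha},
\qquad
R=\Pi+S.
\]
We call $R$ the \emph{slack operator}. All these maps are positive semidefinite and preserve Hermitian matrices.

\begin{theorem}[Properties of the slack]\label{thm:slack}
We have $\dim W=\sum_\alpha(n_\alpha-1)$ and $\widehat R=R$. The map $R$ preserves positive semidefinite matrices, and every block satisfies
\begin{gather}
q_\alpha\preceq R(q_\alpha)\preceq q_\alpha+\frac{n_\alpha h}{d}I,\label{eq:dom}\\
n_\alpha-1\le\Tr(\Gamma_\alpha\Pi)\le n_\alpha-1+\frac{n_\alpha^2h}{d}.\label{eq:blocktrace}
\end{gather}
\end{theorem}

\begin{proof}
Since there are $d+1$ measurements,
\[
\Pi=\Id-J-\sum_k(E_{\cP_k}-J)=\Id+\kb II-\sum_kE_{\cP_k}.
\]
Its trace is $\sum_k(d-|\cP_k|)=\sum_\alpha(n_\alpha-1)$. Adding $S$ gives
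\[
R=\Id+\kb II-\sum_{p\text{ of rank one}}\kb pp,
\]
where the sum runs over the rank-one outcomes. Thus $\widehat R=R$. As $R\succeq0$, it follows that $R$ preserves positive semidefinite matrices.

We have $\Pi q_\alpha=0$, so $R(q_\alpha)=S(q_\alpha)$. This equals $q_\alpha$ plus $n_\alpha/d$ times the sum of the blocks of the other measurements, which proves \eqref{eq:dom}.

The realignment of $\Gamma_\alpha$ is $\kb{q_\alpha}{q_\alpha}$. Hence $\Tr(\Gamma_\alpha R)=\ip{q_\alpha}{R(q_\alpha)}$, and
\[
\Tr(\Gamma_\alpha\Pi)=\ip{q_\alpha}{S(q_\alpha)}-\Tr(\Gamma_\alpha S)
=\sum_\beta\frac{(\Tr q_\alpha q_\beta)^2-\|q_\alpha q_\beta q_\alpha\|^2}{n_\beta}.
\]
The term $\beta=\alpha$ is $n_\alpha-1$. The other terms are nonnegative, because the Hilbert--Schmidt norm of a positive semidefinite matrix is at most its trace. By \eqref{eq:cross}, they sum to at most $n_\alpha^2\delta/d\le n_\alpha^2h/d$.
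\end{proof}

\section{A dimension-free bound on further measurements}

The count \eqref{eq:count} leaves room for a further measurement with $1+\dim W$ outcomes, and $\dim W\ge\delta d/2$. The true number is bounded in terms of $\delta$ and $\sigma$ alone. The reason is that nearly all of $W$ is concentrated on the blocks, while a further measurement has little weight there.

\begin{theorem}[Outcome bound]\label{thm:further}
Let $\cP_0,\ldots,\cP_d$ be pairwise complementary measurements on $\C^d$. If $\cP$ is complementary to all of them, then
\[
|\cP|\le1+2\sigma+4(2+\delta)^2\sigma^2.
\]
In particular, $|\cP|\le1+38n^2h^4$.
\end{theorem}

\begin{proof}
Fix $\alpha\ne\beta$, and let $\Lambda$ be the orthogonal projection $X\mapsto q_\alpha Xq_\beta$. The realignment of $\Gamma_\alpha\Phi\Gamma_\beta$ is $\Lambda\widehat\Phi\Lambda$, as one checks on $\Phi=\kb AB$. Also $\widehat\Lambda=\kb{q_\alpha}{q_\beta}$. Since $\widehat R=R\succeq0$,
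\[
\|\Gamma_\alpha R\Gamma_\beta\|=\|\Lambda R\Lambda\|\le\Tr(\Lambda R)=\ip{q_\alpha}{R(q_\beta)}=\ip{q_\alpha}{S(q_\beta)}.
\]
The triangle inequality gives the same bound for $S$:
\[
\|\Gamma_\alpha S\Gamma_\beta\|
\le\sum_\gamma\frac{\|q_\alpha q_\gamma q_\alpha\|\,\|q_\beta q_\gamma q_\beta\|}{n_\gamma}
\le\sum_\gamma\frac{\Tr(q_\alpha q_\gamma)\Tr(q_\gamma q_\beta)}{n_\gamma}
=\ip{q_\alpha}{S(q_\beta)}.
\]
Separating the terms $\gamma=\alpha,\beta$ and using \eqref{eq:cross}, we find $\ip{q_\alpha}{S(q_\beta)}\le(2+\delta)n_\alpha n_\beta/d$. As $\Pi=R-S$, it follows that
\[
\sum_{\alpha\ne\beta}\|\Gamma_\alpha\Pi\Gamma_\beta\|^2\le L:=4(2+\delta)^2\sigma^2.
\]

Put $M=\sum_\alpha\Gamma_\alpha$. Each $\Gamma_\alpha\Pi\Gamma_\alpha$ is a positive contraction, so its squared norm is at most its trace. By Theorem~\ref{thm:slack}, $\Tr(M\Pi)\ge\Tr\Pi$. Therefore
\[
\|\Pi-\Pi M\Pi\|^2
=\Tr\Pi-2\Tr(M\Pi)+\sum_{\alpha,\beta}\|\Gamma_\alpha\Pi\Gamma_\beta\|^2
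\le\Tr\Pi-\Tr(M\Pi)+L\le L.
\]

Now let $A=E_\cP-J$. By complementarity, $A$ projects onto a subspace of $W$ of dimension $g=|\cP|-1$, and
\[
\Tr(AM)\le\Tr(E_\cP M)=\sum_\alpha\sum_{p\in\cP}\frac{\|q_\alpha pq_\alpha\|^2}{\Tr p}
\le\sum_\alpha\sum_{p\in\cP}\frac{n_\alpha^2\Tr p}{d^2}=\sigma.
\]
Hence
\[
g-\sigma\le\ip{A}{\Pi-\Pi M\Pi}\le\sqrt{gL}\le\frac{g+L}{2},
\]
which gives $g\le2\sigma+L$. The last assertion follows from $\delta\le h$ and $\sigma\le nh$, since $h\ge1$ if there is a block.
\end{proof}

\section{An approximate basis in each block}\label{sec:local}

We turn to refinement. In this section and the next, assume that there is at least one block and that $nh\le c\,d^{1/4}$, where $c>0$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $c$. Put
\[
a=\frac{nh}{d},
\qquad
\mu=\frac{n}{\sqrt d},
\qquad
\varepsilon=\frac{n^2h^2}{d},
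\qquad
\omega=n^2\varepsilon.
\]
Then $a\le\varepsilon=da^2=h^2\mu^2$ and $\omega\le h^2\omega\le c^4$.

If the measurements refine to MUBs and $v$ is one of the new vectors in $V_\alpha$, then $vv^*-q_\alpha/n_\alpha$ lies in $W$. We first find a basis of $V_\alpha$ for which this is almost true. Its vectors come from local maxima of the quartic form of $R$, as is standard in orthogonal tensor decomposition.

\begin{theorem}[Approximate refinement]\label{thm:local}
If $nh\le c\,d^{1/4}$, then each $V_\alpha$ has an orthonormal basis $(v_i)$ with
\[
\sum_i\left\|N\left(v_iv_i^*-\frac{q_\alpha}{n_\alpha}\right)\right\|^2=O(\omega).
\]
\end{theorem}

\begin{proof}
Write $q=q_\alpha$ and $V=V_\alpha$. For a unit vector $v\in V$, put
\[
P_v=vv^*,
\qquad
f(v)=\ip{P_v}{R(P_v)},
\qquad
B_v=qR(P_v)q.
\]
By Theorem~\ref{thm:slack} and the self-adjointness of $R$,
\begin{equation}\label{eq:basic}
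0\preceq R(P_v)\preceq q+aI,
\qquad
f(v)\le\Tr B_v=\ip{R(q)}{P_v}\le1+a.
\end{equation}
We will use the elementary fact that a positive semidefinite $2\times2$ block matrix satisfies
\begin{equation}\label{eq:psd}
\|X_{12}\|^2\le\|X_{22}\|_\op\Tr X_{11}.
\end{equation}

\emph{Step 1: values at local maxima.}
We have $R^2=\Pi+S^2$, and $S^2-S$ is a nonnegative combination of the maps $\kb{q_\beta}{q_\gamma}$. Hence $\|R(P_v)\|^2\ge f(v)$. By \eqref{eq:basic} and \eqref{eq:psd},
\[
\|B_v\|^2\ge f(v)-2a(1+a)-da^2\ge f(v)-O(\varepsilon).
\]
Let $U\subseteq V$ be a subspace containing $v$, with projection $u$. Put $X=uB_vu$ and $\ell=\Tr((q-u)B_v)$. Another application of \eqref{eq:psd} gives $\|X\|^2\ge f(v)-O(\varepsilon+\ell)$.

Suppose that $v$ is a local maximum of $f$ on the unit sphere of $U$. Extend $f$ to the quartic form $f(x)=\ip{xx^*}{R(xx^*)}$. For a unit vector $w\in U$ orthogonal to $v$, and small $z\in\C$, we have
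\[
f(v+zw)\le(1+|z|^2)^2f(v).
\]
The linear term on the left is $4\operatorname{Re}(\bar z\ip{w}{Xv})$, so $Xv=f(v)v$. Averaging the left side over the argument of $z$, and using \eqref{eq:flip} with $\widehat R=R$, gives
\[
f(v)+4|z|^2\ip{w}{Xw}+|z|^4f(w).
\]
Thus the other eigenvalues of $X$ lie in $[0,f(v)/2]$. Consequently,
\[
\|X\|^2\le f(v)^2+\tfrac12f(v)\bigl(1+a-f(v)\bigr).
\]
Comparing the two bounds on $\|X\|^2$ yields
\begin{equation}\label{eq:gap}
f(v)\bigl(1-f(v)\bigr)\le O(\varepsilon+\ell).
\end{equation}

\emph{Step 2: overlaps.}
For any unit $v\in V$, put $\theta=1+a-f(v)$. The compression of $B_v$ to $v^\perp$ has trace at most $\theta$. By \eqref{eq:psd},
\begin{equation}\label{eq:near}
\|B_v-P_v\|_\op=O(\sqrt\theta+a),
\end{equation}
and the bound improves to $O(\theta+a)$ if $v$ is an eigenvector of $B_v$.

Call $v$ a \emph{peak} if it is a local maximum on the unit sphere of $V$ with $f(v)\ge1/2$. Step 1 with $U=V$ shows that a peak satisfies
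\[
f(v)\ge1-O(\varepsilon),
\qquad
\|B_v-P_v\|_\op=O(\varepsilon).
\]

Suppose that $\|B_v-P_v\|_\op$ and $\|B_w-P_w\|_\op$ are at most $\eta\le1$, and put $G=|\ip vw|^2$. Since $R\succeq0$, the Cauchy--Schwarz inequality gives
\[
|\ip{R(P_v+P_w)}{vw^*}|^2\le\ip{P_v+P_w}{R(P_v+P_w)}\,\ip{vw^*}{R(vw^*)}.
\]
By \eqref{eq:flip}, the last factor equals $\ip{P_v}{R(P_w)}=G+O(\eta)$. The inequality therefore implies $4G\le(2+2G)G+O(\eta)$, that is,
\begin{equation}\label{eq:overlap}
G(1-G)=O(\eta).
\end{equation}

\emph{Step 3: there are enough peaks.}
Consider families of peaks whose pairwise squared overlaps are at most $1/2$. By \eqref{eq:overlap}, these squared overlaps are $O(\varepsilon)$. Any $n+1$ or fewer members thus have a Gram matrix within $O(\sqrt\omega)<1/2$ of the identity in Hilbert--Schmidt norm. In particular, such a family has at most $n_\alpha$ members. Choose a maximal one, $w_1,\ldots,w_r$, possibly empty. We claim that $r=n_\alpha$.

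Otherwise, let $U\ne0$ be the orthogonal complement of the $w_i$ in $V$, with projection $u$. The Gram estimate gives $q-u\preceq2\sum_iP_{w_i}$. Hence
\[
\ip{q-u}{R(u)}=\ip{u}{R(q-u)}\le2\sum_i\bigl(1+a-f(w_i)\bigr)=O(n\varepsilon).
\]
This shows that $\ell=O(n\varepsilon)$ for every unit vector in $U$. Together with \eqref{eq:dom}, it also gives
\[
\ip{u}{R(u)}\ge\dim U-O(n\varepsilon)\ge\tfrac12\dim U.
\]
Let $\lambda$ be the maximum of $f$ on the unit sphere of $U$. Expanding $u$ in an orthonormal basis and using Cauchy--Schwarz gives $\ip{u}{R(u)}\le\lambda(\dim U)^2$. Thus $\lambda\ge1/(2n)$, and \eqref{eq:gap} improves this to
\[
\lambda\ge1-O(n^2\varepsilon)=1-O(\omega).
\]

Now maximize $f$ over the compact set of unit vectors $v\in V$ with $|\ip{v}{w_i}|^2\le1/2$ for all $i$. This set contains the unit sphere of $U$, so a maximizer $v$ has $f(v)\ge1-O(\omega)$. By \eqref{eq:near} and \eqref{eq:overlap}, none of its squared overlaps with the $w_i$ equals $1/2$. Hence $v$ is an interior point of the set within the unit sphere of $V$, and so it is a peak. This contradicts maximality.

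\emph{Step 4: orthonormalization.}
For a peak $w$, \eqref{eq:cross} gives
\[
\ip{P_w}{S(P_w)}=\frac1{n_\alpha}+\sum_{\beta\ne\alpha}\frac{\|q_\beta w\|^4}{n_\beta}\le\frac1{n_\alpha}+h\mu^2.
\]
Since $\Pi q=0$,
\[
\|N(P_w-q/n_\alpha)\|^2=1-\frac1{n_\alpha}-\ip{P_w}{\Pi(P_w)}\le1-f(w)+h\mu^2=O(\varepsilon).
\]
Let $A$ be the matrix with columns $w_1,\ldots,w_{n_\alpha}$. The columns $v_i$ of $A(A^*A)^{-1/2}$ form an orthonormal basis of $V$, and
\[
\sum_i\|v_i-w_i\|^2=\|(A^*A)^{1/2}-I\|^2\le\|A^*A-I\|^2=O(\omega).
\]
As $\|P_{v_i}-P_{w_i}\|\le2\|v_i-w_i\|$, this basis has the required property.
\end{proof}

\section{The exact refinement theorem}\label{sec:exact}

The errors in Theorem~\ref{thm:local} are small in each block, but the resulting bound on their sum may be large. We now show that the best choice of bases has no error at all. The argument does not need the total error to be small at the outset. Its only nonlinear term is a square, and after realignment that term can be controlled by positivity.

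\begin{theorem}[Exact refinement]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\cP_0,\ldots,\cP_d$ be pairwise complementary measurements on $\C^d$, with maximum rank $n$ and load $h$. If $nh\le c\,d^{1/4}$, then there are unique mutually unbiased bases $B_0,\ldots,B_d$ such that $B_k$ refines $\cP_k$ for every $k$.
\end{theorem}

\begin{proof}
We may assume that there is a block. Choose an orthonormal basis of every $V_\alpha$, and list all the chosen vectors as $v_i$. Write $i\in\alpha$ if $v_i$ was chosen in $V_\alpha$. In a formula indexed by $i$, the letter $\alpha$ denotes this block. Put
\[
P_i=v_iv_i^*,
\qquad
Q_i=P_i-\frac{q_\alpha}{n_\alpha},
\qquad
Z_i=N(Q_i).
\]
We choose each basis to minimize $\zeta_\alpha=\sum_{i\in\alpha}\|Z_i\|^2$. By Theorem~\ref{thm:local}, $\zeta_\alpha=O(\omega)$.

If the basis is rotated by $e^{sA}$, with $A$ skew-Hermitian and supported on $V_\alpha$, the derivative of $\zeta_\alpha$ at $s=0$ is $2\Tr(A\sum_{i\in\alpha}[P_i,Z_i])$. This vanishes for all such $A$. Taking matrix entries gives
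\begin{equation}\label{eq:crit}
\ip{v_j}{Z_jv_i}=\ip{v_j}{Z_iv_i}
\qquad(i,j\in\alpha).
\end{equation}

Since $\sum_iP_i=H$, any matrix $Y$, scalars $z_i$ and vectors $b_i$ satisfy
\begin{equation}\label{eq:frame}
\sum_i\|Yv_i\|^2\le h\|Y\|^2,
\quad
\Bigl\|\sum_iz_iv_i\Bigr\|^2\le h\sum_i|z_i|^2,
\quad
\Bigl\|\sum_iv_ib_i^*\Bigr\|^2\le h\sum_i\|b_i\|^2.
\end{equation}
Also $\|q_\alpha v_j\|\le\mu$ for $j\notin\alpha$, by \eqref{eq:cross}. We use these bounds throughout.

\emph{Step 1: the error operator.}
The map
\[
\Pi_\alpha=\sum_{i\in\alpha}\kb{Q_i}{Q_i}=\sum_{i\in\alpha}\kb{P_i}{P_i}-\frac{\kb{q_\alpha}{q_\alpha}}{n_\alpha}
\]
is an orthogonal projection of rank $n_\alpha-1$. Put
\[
\Pi_0=\sum_\alpha\Pi_\alpha,
\qquad
\Delta=\Pi-\Pi_0=R-\sum_i\kb{P_i}{P_i},
\qquad
t=\|\Delta\|.
\]
Then $\Delta(I)=0$ and $\widehat\Delta=\Delta$. Let $\gamma_{ij}=\ip{Q_i}{Q_j}$ if $i,j$ lie in different blocks, and let $\gamma_{ij}=0$ otherwise. We have $\Tr(\Pi\Pi_\alpha)=n_\alpha-1-\zeta_\alpha$, and $\Tr\Pi=\Tr\Pi_0$ by Theorem~\ref{thm:slack}. Expanding $\Tr\Delta^2$ gives
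\begin{equation}\label{eq:t}
t^2=2\sum_i\|Z_i\|^2+\sum_{i,j}\gamma_{ij}^2.
\end{equation}
Our goal is $t=0$.

Define Hermitian matrices
\[
C_i=\Pi_0(Q_i)-Q_i=\sum_j\gamma_{ij}P_j,
\qquad
X_i=\Delta(Q_i)+\tfrac12C_i=-Z_i-\tfrac12C_i.
\]
In the formula for $C_i$, we replaced $Q_j$ by $P_j$ because the coefficients sum to zero over each block. By \eqref{eq:frame} and \eqref{eq:t},
\begin{equation}\label{eq:X}
\sum_i\|X_i\|^2\le ht^2,
\qquad
\sum_i\|C_iv_i\|^2\le h\mu^2t^2.
\end{equation}
The identity $\Pi^2=\Pi$ reads $\Delta=\Delta^2+\Delta\Pi_0+\Pi_0\Delta+\Pi_0^2-\Pi_0$. The $X_i$ also sum to zero over each block, so this is
\[
\Delta=\Delta^2+\Delta_1,
\qquad
\Delta_1=\sum_j\bigl(\kb{P_j}{X_j}+\kb{X_j}{P_j}\bigr).
\]

Let $\Psi$ be the realignment of $\Delta^2$. Realigning the last identity gives
\begin{equation}\label{eq:key}
\Delta(Y)=\Psi(Y)+\sum_j\bigl(P_jYX_j+X_jYP_j\bigr)
\qquad\text{for all }Y.
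\end{equation}
The map $\Delta$ is self-adjoint and preserves Hermitian matrices. Hence $\Delta^2=\sum_r\kb{Y_r}{Y_r}$ with Hermitian $Y_r$, and $\Psi(Y)=\sum_rY_rYY_r$. The matrix $K=\Psi(I)=\sum_rY_r^2$ is positive semidefinite with trace $t^2$, so
\begin{equation}\label{eq:tracePsi}
\sum_i\Tr\Psi(P_i)=\sum_\alpha\Tr\Psi(q_\alpha)=\Tr(KH)\le ht^2.
\end{equation}

\emph{Step 2: a uniform bound on each block.}
We claim that
\begin{equation}\label{eq:apriori}
\|\Psi(q_\alpha)\|_\op=O(\omega).
\end{equation}
Since $\Psi(q_\alpha)\succeq0$, it suffices to bound its quadratic form on unit vectors $x$ that lie in $V_\alpha$ or in $V_\alpha^\perp$. By \eqref{eq:flip},
\[
\ip{x}{\Psi(q_\alpha)x}=\sum_{i\in\alpha}\|\Delta(xv_i^*)\|^2.
\]
Write $\Delta=(\Pi-\Pi_\alpha)-\Pi'$, where $\Pi'=\sum_{\beta\ne\alpha}\Pi_\beta$. We have $0\preceq\Pi'\preceq\sum_{j\notin\alpha}\kb{P_j}{P_j}\preceq h\Id$. Therefore
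\[
\sum_{i\in\alpha}\|\Pi'(xv_i^*)\|^2\le h\sum_{j\notin\alpha}|\ip{v_j}{x}|^2\|q_\alpha v_j\|^2\le h^2\mu^2=\varepsilon.
\]
If $x\in V_\alpha$, the matrices $xv_i^*$ are orthonormal and lie in the range of $\Gamma_\alpha$. By \eqref{eq:blocktrace},
\[
\sum_{i\in\alpha}\|(\Pi-\Pi_\alpha)(xv_i^*)\|^2\le\|(\Pi-\Pi_\alpha)\Gamma_\alpha\|^2
=\Tr(\Gamma_\alpha\Pi)-(n_\alpha-1)+2\zeta_\alpha=O(\omega).
\]
If $x\perp V_\alpha$, then $\Pi_\alpha(xv_i^*)=0$. Using $\Pi\preceq R$, then \eqref{eq:flip} and \eqref{eq:dom}, we get
\[
\sum_{i\in\alpha}\|\Pi(xv_i^*)\|^2\le\sum_{i\in\alpha}\ip{xv_i^*}{R(xv_i^*)}=\ip{x}{R(q_\alpha)x}\le a.
\]
This proves \eqref{eq:apriori}.

\emph{Step 3: the vectors $X_iv_i$.}
Call a family of vectors $(b_i)$ \emph{negligible} if $\sum_i\|b_i\|^2=O(h\omega t^2)$. We claim that $(X_iv_i)$ is negligible, that is,
\begin{equation}\label{eq:tau}
\tau^2:=\sum_i\|X_iv_i\|^2=O(h\omega t^2).
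\end{equation}
Put $p_i=q_\alpha-P_i$. Take $Y=p_i$ in \eqref{eq:key} and apply both sides to $v_i$:
\begin{equation}\label{eq:tangent}
\begin{aligned}
\Delta(P_i)v_i+\sum_{j\in\alpha,\,j\ne i}P_jX_jv_i
={}&\Delta(q_\alpha)v_i-\Psi(p_i)v_i\\
&-\sum_{j\notin\alpha}P_jp_iX_jv_i-\sum_{j\notin\alpha}X_jp_iP_jv_i.
\end{aligned}
\end{equation}
We check that the four terms on the right are negligible.

For the first, $\Pi q_\alpha=0$ gives $\Delta(q_\alpha)=-\sum_{j\notin\alpha}\ip{Z_j}{q_\alpha}P_j$. Moreover,
\[
\sum_\alpha|\ip{Z_j}{q_\alpha}|^2\le n\sum_\alpha\|Z_jq_\alpha\|^2\le nh\|Z_j\|^2.
\]
Thus
\[
\sum_i\|\Delta(q_\alpha)v_i\|^2=\sum_\alpha\|\Delta(q_\alpha)q_\alpha\|^2
\le h\mu^2\sum_{\alpha,j}|\ip{Z_j}{q_\alpha}|^2\le n\varepsilon t^2.
\]

For the second, $0\preceq\Psi(p_i)\preceq\Psi(q_\alpha)$. By \eqref{eq:apriori} and \eqref{eq:tracePsi},
\[
\sum_i\|\Psi(p_i)v_i\|^2\le O(\omega)\sum_i\ip{v_i}{\Psi(q_\alpha)v_i}=O(h\omega t^2).
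\]

For the third, $|\ip{v_j}{p_iX_jv_i}|\le\mu\|X_jv_i\|$ when $j\notin\alpha$. By \eqref{eq:frame} and \eqref{eq:X},
\[
\sum_i\Bigl\|\sum_{j\notin\alpha}P_jp_iX_jv_i\Bigr\|^2\le h\mu^2\sum_{i,j}\|X_jv_i\|^2\le h\varepsilon t^2.
\]

For the fourth, $\sum_j|\ip{v_j}{v_i}|^2\le h$, and $\|X_jp_iv_j\|\le\mu\|X_jq_\alpha\|$ when $j\notin\alpha$. Cauchy--Schwarz gives
\[
\sum_i\Bigl\|\sum_{j\notin\alpha}X_jp_iP_jv_i\Bigr\|^2\le nh\mu^2\sum_{\alpha,j}\|X_jq_\alpha\|^2\le nh\varepsilon t^2.
\]

So the left side of \eqref{eq:tangent} is negligible. We make two negligible changes to it. First,
\[
X_iv_i-\Delta(P_i)v_i=\tfrac12C_iv_i-\frac{\Delta(q_\alpha)v_i}{n_\alpha}
\]
is negligible. Second, \eqref{eq:crit} gives
\[
\sum_{j\in\alpha,\,j\ne i}P_j(X_j-X_i)v_i=-\frac12\sum_{j\in\alpha,\,j\ne i}\bigl(\ip{C_jv_j}{v_i}-\ip{v_j}{C_iv_i}\bigr)v_j.
\]
The squared norms of these vectors sum to at most $\sum_i\|C_iv_i\|^2$, so they are negligible by \eqref{eq:X}. After both changes, the left side of \eqref{eq:tangent} becomes $(I+p_i)X_iv_i$. Since $I+p_i\succeq I$, this proves \eqref{eq:tau}.

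\emph{Step 4: the error vanishes.}
Realignment is an isometric involution that fixes $\Delta$. Hence
\begin{equation}\label{eq:three}
t^2=\ip{\Delta}{\widehat\Delta}=\ip{\Delta^2}{\Psi}+2\operatorname{Re}\ip{\Delta_1}{\Psi}+\ip{\Delta_1}{\widehat{\Delta_1}}.
\end{equation}
Taking $Y=I$ in \eqref{eq:key} gives $K=-\sum_j(P_jX_j+X_jP_j)$. Thus $\|K\|^2\le4h\tau^2$ by \eqref{eq:frame}, and
\[
\ip{\Delta^2}{\Psi}=\sum_{r,s}\Tr(Y_rY_sY_rY_s)\le\sum_{r,s}\|Y_rY_s\|^2=\|K\|^2=O(h^2\omega t^2).
\]
Next, \eqref{eq:apriori} gives $\|\Psi(P_i)\|^2\le O(\omega)\Tr\Psi(P_i)$. Since $\Psi$ is self-adjoint, \eqref{eq:X} and \eqref{eq:tracePsi} yield
\[
|\ip{\Delta_1}{\Psi}|\le2\sum_i\|X_i\|\,\|\Psi(P_i)\|=O(h\sqrt\omega\,t^2).
\]
Finally, expanding the last term of \eqref{eq:three} gives $4\operatorname{Re}\sum_{i,j}\Tr(X_iP_jP_iX_j)$. As $|\ip{v_i}{v_j}|\le\mu$ for $i\ne j$,
\[
\begin{aligned}
|\ip{\Delta_1}{\widehat{\Delta_1}}|
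&\le4\sum_{i,j}|\ip{v_i}{v_j}|\,\|X_iv_j\|\,\|X_jv_i\|\\
&\le4\tau^2+4\mu\sum_{i,j}\|X_iv_j\|^2
\le4\tau^2+4\mu h^2t^2.
\end{aligned}
\]
We have $\mu h^2\le h\sqrt\omega=(nh)^2/\sqrt d\le c^2$. So \eqref{eq:three} gives $t^2\le O(c^2)t^2$. For sufficiently small $c$, this forces $t=0$.

\emph{Step 5: unbiasedness and uniqueness.}
By \eqref{eq:t}, every $Q_i$ lies in $W$, and the $Q_i$ from different blocks are orthogonal. Let $B_k$ consist of the rank-one outcomes of $\cP_k$ and the $P_i$ from its blocks. If $i\in\alpha$ and $j\in\beta$ belong to different measurements, then
\[
\Tr(P_iP_j)=\Bigl\langle Q_i+\frac{q_\alpha}{n_\alpha},\,Q_j+\frac{q_\beta}{n_\beta}\Bigr\rangle
=\frac{\Tr(q_\alpha q_\beta)}{n_\alpha n_\beta}=\frac1d.
\]
Likewise, $\Tr(P_ip)=\Tr(q_\alpha p)/n_\alpha=1/d$ for a rank-one outcome $p$ of another measurement. So $B_0,\ldots,B_d$ are mutually unbiased.

Let $W_\alpha$ be the space of matrices in $W$ supported on $V_\alpha$. By \eqref{eq:blocktrace},
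\[
\dim W_\alpha\le\Tr(\Gamma_\alpha\Pi)<n_\alpha.
\]
Any refinement to MUBs gives a basis of $V_\alpha$ whose traceless diagonal matrices lie in $W_\alpha$. These matrices form a space of dimension $n_\alpha-1$, so they make up all of $W_\alpha$. This determines the basis up to order and phases.
\end{proof}

\section{\texorpdfstring{An obstruction at rank $\sqrt d$}{An obstruction at rank sqrt(d)}}

Some restriction on the rank is necessary, even when only two measurements fail to be bases.

\begin{theorem}[Rows and columns]\label{thm:example}
Let $d=b^2$, where $b$ is a prime power. There are $d+1$ pairwise complementary measurements on $\C^d$, with $n=\sqrt d$ and $h=2$, that do not refine to MUBs. Moreover, a further basis is complementary to all of them.
\end{theorem}

\begin{proof}
Take a complete set $B_0,\ldots,B_d$ \cite{WF1989}, and arrange the vectors of $B_0$ in a $b\times b$ grid. The spans of the rows form one measurement, and the spans of the columns form another. They are complementary because a row and a column share exactly $1=b^2/d$ vector. Together with $B_1,\ldots,B_{d-1}$, they give $d+1$ pairwise complementary measurements with $n=b$ and $H=2I$. The basis $B_d$ is complementary to all of them.

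A refinement to MUBs would give a nonzero $X\in W$ supported on one row. Since $X$ is traceless and orthogonal to the outcomes of $B_1,\ldots,B_{d-1}$, we can write $X=X'+X''$, where $X'$ and $X''$ are traceless and diagonal in $B_0$ and $B_d$, respectively. Take a vector $e\in B_0$ outside the row. Then $Xe=0$, so $e$ is an eigenvector of $X''$. It has nonzero overlap with every vector of $B_d$, so $X''$ is scalar and hence zero. Thus $X$ is diagonal in $B_0$, supported on one row, and orthogonal to every column projection. This forces $X=0$, a contradiction.
\end{proof}

\begin{remark}
In this example $\delta=2$ and $\sigma=2\sqrt d$, and the further measurement has $d=\sigma^2/4$ outcomes. So the exponent of $\sigma$ in Theorem~\ref{thm:further} cannot be lowered for bounded $\delta$.
\end{remark}

\section{Consequences for merged outcomes and constellations}

We first consider families in which only a few measurements have outcomes of higher rank. Here the load is controlled automatically.

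\begin{corollary}[Few coarse measurements]\label{cor:coarse}
Let $s\ge1$ and $n\ge2$. Consider $m$ pairwise complementary measurements on $\C^d$ whose outcomes have rank at most $n$. Suppose that at most $s$ of them are not bases.
\begin{enumerate}[label=(\alph*)]
\item If $s(s+2)n\le\sqrt d/3$, then $m\le d+1$.
\item If $m=d+1$ and $sn\le c\,d^{1/4}$, then the measurements refine uniquely to a complete set of MUBs.
\end{enumerate}
\end{corollary}

\begin{proof}
Any $d+1$ of the measurements have $\delta\le h\le s$ and $\sigma\le sn$. So (b) follows from Theorem~\ref{thm:main}. In (a), the hypothesis forces $d\ge324$ and $sn\le\sqrt d/9$. If $m\ge d+2$, one of the measurements is a basis. Taking it as the further measurement in Theorem~\ref{thm:further} gives
\[
d\le1+\frac{2\sqrt d}{9}+\frac{4d}{9},
\]
which is false.
\end{proof}

For fixed $s\ge2$, Theorem~\ref{thm:example} shows that the range of $n$ in (a) is optimal up to a constant factor. In (b), take $n=2$ and $s=\lfloor c\,d^{1/4}/2\rfloor$. Then $\dim W$ can be as large as $s\lfloor d/2\rfloor$, which has order $d^{5/4}$.

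Next, a \emph{constellation} is a family of orthonormal sets in $\C^d$ such that vectors from different sets have squared overlap $1/d$. Here every one of the sets may be incomplete.

\begin{corollary}[Incomplete bases]\label{cor:constellation}
Consider a constellation of $m$ sets in $\C^d$, each with at least $d-n$ vectors, where $n\ge0$ is an integer.
\begin{enumerate}[label=(\alph*)]
\item If $n\le\frac12d^{1/6}$, then $m\le d+1$.
\item Suppose that $m=d+1$ and that the vectors satisfy the frame bound
\[
\sum_vvv^*\succeq(d+1-h_0)I
\qquad\text{with}\qquad nh_0\le c\,d^{1/4}.
\]
Then the sets extend uniquely to a complete set of MUBs. In particular, this holds if $m=d+1$, the vectors form a tight frame, and $2n^2\le c\,d^{1/4}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Turn each set into a measurement by adding the projection onto its orthogonal complement, when that is nonzero. The resulting measurements are pairwise complementary, by linearity. If $n\le1$, they are bases and both statements are immediate. So assume $n\ge2$.

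In (a), we then have $d\ge4096$. Any $d+1$ of the measurements have $\delta\le1.01n$ and $\sigma\le1.01n^2$. By Theorem~\ref{thm:further}, a further measurement has at most
\[
1+2.02n^2+4(2.01n)^2(1.01n^2)^2\le17n^6\le\frac{17d}{64}<d-n
\]
outcomes. Hence there is no further set in the constellation.

In (b), $H\preceq(d+1)I-\sum_vvv^*\preceq h_0I$, so Theorem~\ref{thm:main} applies. For a tight frame, taking traces shows that we may choose $h_0=n(d+1)/d\le2n$.
\end{proof}

For sets of exactly $d-n$ vectors with $2\le n<d$, the count \eqref{eq:count} permits $m=d+n$. By Remark~\ref{rem:gram}, part (a) is then out of reach of the centered projector Gram system at every degree.

\section{Scope and limitations}

Theorem~\ref{thm:main} needs a low-rank measurement in the place of every missing basis. An entirely missing basis corresponds to the measurement $\{I\}$, which has $n=d$. So the theorem does not contain Weiner's theorem, and it falls short of a full analogue of Bruck's theorem. In particular, it does not decide whether $d-1$ MUBs can always be completed in large dimension. That statement is false for $d=4$ \cite{MBGW2014}.

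For fixed load $h\ge2$, refinement holds up to rank of order $d^{1/4}$ and can fail at rank $\sqrt d$. We do not know the true threshold. We also do not know whether the load $h$ can be replaced by its average $\delta$, which would remove the frame hypothesis from Corollary~\ref{cor:constellation}(b) for $n$ up to a small power of $d$. Theorem~\ref{thm:further} and Corollary~\ref{cor:constellation}(a) need no such hypothesis.

The constant $c$ is effective, but we have not computed it, and the refinement theorem gives no information in dimension six. Nor does it decide in which dimensions complete sets exist. It shows that the existence of a complete set is equivalent to the existence of $d+1$ pairwise complementary measurements with $nh\le c\,d^{1/4}$, a system that may have order $d^{5/4}$ fewer outcomes.

\end{document}
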